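\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Approximating MADD to relative error in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean absolute difference of distances (MADD) improves nearest neighbor classification in high dimensions, but each of its values is a sum over the whole training sample. The existing remedy restricts the sum to a common set of representative observations. We show that such a set needs linear size in the worst case, even in the plane, and that this obstacle disappears when each observation has its own representatives.

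For any $n$ distinct points of $\{0,\ldots,U\}^d$, we compute codes of expected length $\tO(\eps^{-2})$ in expected total time $\tO(nd\,\eps^{-2})$. With high probability, every pairwise MADD value can be read from the two codes with relative error $\eps$. A test observation is coded in expected time $\tO(d\,\eps^{-2})$. Here time counts exact real operations, and $\tO$ hides powers of $\log(ndU/\eps)$.

We deduce that approximate nearest neighbor search under MADD is equivalent to the same problem for the Hamming distance in logarithmic dimension, up to polylogarithmic factors, the time to read the data, and a factor $1+\eps$ in accuracy. For fixed $c>1$ and $\zeta>1/(2c-1)$, a $c$-approximate nearest neighbor is found with high probability in expected time $\tO(d+n^\zeta)$, after expected preprocessing time $\tO(nd+n^{1+\zeta})$. With an arbitrarily small additive error, the algorithms extend to a class of generalized MADD dissimilarities that contains the standard choices.
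\end{abstract}

\section{Introduction}

A nearest neighbor classifier is given a training sample $\X=\X_1\cup\cdots\cup\X_J$ of $n$ observations from $J$ classes in $\mathbb R^d$, and it gives a new observation the label of the closest one. When $d$ is large, the Euclidean distance can be a poor measure of closeness. Distances concentrate, and a difference in scale between two classes can hide a difference in location \citep{HMN}.

Pal, Mondal and Ghosh \citep{PMG} therefore compared two points through their distances to the rest of the sample. Their mean absolute difference of distances (MADD) is
\begin{equation}\label{eq:madd}
\rho(u,v)=\frac{1}{|\X\setminus\{u,v\}|}\sum_{z\in\X\setminus\{u,v\}}\big|\,\|u-z\|-\|v-z\|\,\big|.
\end{equation}
It has since been used for clustering \citep{SG} and two-sample testing \citep{SBG}, and generalized to detect differences beyond location and scale \citep{RSDG}. Its drawback is its cost. Direct evaluation of the nearest neighbor rule based on $\rho$ (NN-MADD) takes $O(n^2d)$ operations per test observation. It still takes order $n^2$ if the distance matrix of the training sample is stored.

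Ghosh, Saha and Sarkar \citep{GSS} reduce this cost by averaging in \eqref{eq:madd} over a small representative set $\X^*\subset\X$, chosen by a determinantal point process. They prove that the resulting classifier asymptotically agrees with NN-MADD, assuming a positive margin and a uniformly vanishing approximation error. They support the second assumption by a partial bound, a heuristic argument and simulations. They leave open a complete theory, and also a method for generalized MADD with very large samples. The underlying question is whether MADD can be used at about the cost of an ordinary distance, with a guarantee that holds for every data set.

We show that it can, for finite-precision data and up to a factor $1+\eps$.
\begin{itemize}
\item Theorem~\ref{thm:codes} computes, in near-linear expected time, a short code for each observation. Two codes determine the corresponding MADD value to relative error $\eps$, with high probability.
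\item Theorem~\ref{thm:search} reduces approximate nearest neighbor search under MADD to search under the Hamming distance, and conversely. For every fixed approximation factor $c>1$, the time per test observation becomes sublinear in $n$.
\item Theorem~\ref{thm:gmadd} extends both algorithms, with a small additive error, to the generalized MADD dissimilarities used in \citep{RSDG,GSS}, among others.
\end{itemize}
No assumption is made on the distribution of the data. A common representative set of size $o(n)$ cannot give such guarantees, however it is selected or weighted (Proposition~\ref{prop:common}).

Up to normalization and two omitted terms, MADD is the $\ell_1$ distance between two rows of the distance matrix. Indyk's sketch \citep{Indyk} and the Mondrian process \citep{RT,Balog} compress $\ell_1$ distances between vectors that are given explicitly; see \citep{GW} for recent hashing schemes for other $\ell_p$ distances. Applied directly to MADD, they need all $n^2$ entries of the matrix, and $n$ more for every test observation. Fast multiplication by distance matrices \citep{IS} is exact for the $\ell_1$ distance, but for the Euclidean distance it approximates each entry. This gives no relative accuracy in \eqref{eq:madd}, where entries can cancel almost completely. Fast kernel summation \citep{BCIS,CKW} applies to positive summands that vary slowly, whereas the summand in \eqref{eq:madd} vanishes on a hyperplane. The selection of common landmarks for a related $\ell_2$ dissimilarity is studied in \citep{PT}.

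Our construction is a random hierarchical partition of Mondrian type, whose cuts are spheres centered at training observations. The new point is that it can be simulated without forming any row of the distance matrix. Within a cell, only a few spheres separate a point from a reference member of that cell, and we find exactly those spheres. The search combines random signs \citep{AMS}, tree search for large coordinates \citep{CM}, random thresholds as in precision sampling \citep{AKO}, and random projections as used for smooth kernels \citep{BCIS}.

Section~\ref{sec:method} constructs the codes, and Section~\ref{sec:massive} treats nearest neighbor search. Generalized MADD is considered in Section~\ref{sec:gmadd} and misclassification probabilities in Section~\ref{sec:risk}. Section~\ref{sec:end} has concluding remarks. Two lemmas are proved in the appendix.

\section{Proposed Method}\label{sec:method}

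All observations lie in $\Omega=\{0,1,\ldots,U\}^d$, where $U\ge2$. Data recorded to finite precision take this form after a shift and a change of units. The training sample consists of $n\ge3$ distinct points. Exact real arithmetic, elementary functions and standard random variates have unit cost. Until Section~\ref{sec:risk}, the training and test observations are fixed, and probabilities refer only to the algorithm.

Let $\eps\in(0,1)$ be the accuracy and $\eta\in(0,1)$ the allowed probability of failure. Put
\[
N=\big(ndU/(\eps\eta)\big)^{10},\qquad L=\log N.
\]
The notation $\tO$ hides a fixed power of $L$. All arguments remain valid if $N$ is increased. We write $h(x,z)=\|x-z\|$ and
\[
\Delta_z(u,v)=h(u,z)-h(v,z),\qquad S(u,v)=\sum_{z\in\X\setminus\{u,v\}}|\Delta_z(u,v)|.
\]
The denominator in \eqref{eq:madd} is known, so it suffices to estimate $S$. Distances are at most $H=U\sqrt d$, and their squares are integers. Hence
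\begin{equation}\label{eq:range}
S(u,v)=0\qquad\text{or}\qquad \frac1{2H}\le S(u,v)\le nH\le N^{1/5}.
\end{equation}

\subsection{The Limits of a Common Representative Set}

Let $\X^*\subset\X$ have at least two elements, carrying arbitrary positive weights. Let $\rho_{\rm sc}(u,v)$ be the weighted average of $|\Delta_z(u,v)|$ over $z\in\X^*\setminus\{u,v\}$. Equal weights give the dissimilarity of \citep{GSS}.

\begin{proposition}\label{prop:common}
For every even $n\ge4$ there are a two-class training sample of size $n$ and $n/2$ test observations, with $d=2$ and $U\le10n^5$, that have the following properties.
\begin{itemize}
\item[(a)] Every test observation $u$ satisfies $\rho(u,\X_2)>n\,\rho(u,\X_1)$, where $\rho(u,\X_j)=\min_{v\in\X_j}\rho(u,v)$.
\item[(b)] For every $\X^*$ and all weights, the nearest neighbor rule based on $\rho_{\rm sc}$ assigns at least $n/2-|\X^*|$ of the test observations to class $2$.
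\end{itemize}
\end{proposition}

\begin{proof}
Let $V=n^2$ and $G=10V^2$. For $i=1,\ldots,n/2$, group $i$ consists of the test observation $u_i=(iG,0)$ and the training observations $a_i=(iG+1,0)\in\X_1$ and $b_i=(iG,V)\in\X_2$. We have $S(u_i,a_i)\le n-1$. The summand $z=a_i$ alone gives $S(u_i,b_k)\ge V-1$ for every $k$. This proves (a).

Suppose that $\X^*$ misses group $i$, and let $z\in\X^*$. Then
\[
|\Delta_z(u_i,b_i)|\le \frac{V^2}{2(G-1)}\le\frac1{10}.
\]
Now take any $a_k\ne z$. If $z=b_k$, then $|\Delta_z(u_i,a_k)|\ge G-V-1>1$. Otherwise the horizontal distances from $z$ to $u_i$ and to $a_k$ are integers of opposite parity, both at least $G-1$. The Euclidean distances exceed them by at most $1/10$, so $|\Delta_z(u_i,a_k)|\ge9/10$. Averaging gives $\rho_{\rm sc}(u_i,b_i)<\rho_{\rm sc}(u_i,a_k)$ for all $k$, which proves (b).
\end{proof}

\subsection{Selection of Representatives for Each Observation}

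Let $\Pi$ be a Poisson process on $\X\times\mathbb R\times(0,\infty)$ whose intensity is the product of counting measure and two Lebesgue measures. A point $(z,s,t)$ of $\Pi$ is a \emph{cut} with center $z$, offset $s$ and time $t$. It \emph{crosses} a vector $y\in\mathbb R^{\X}$ if
\[
\min(0,y_z)\le s<\max(0,y_z).
\]
It crosses exactly one of $y$ and $y'$ if and only if $\min(y_z,y'_z)\le s<\max(y_z,y_z')$.

Set $t_0=0$ and $t_\ell=2^{\ell-1}/N$ for $1\le \ell\le M$, where $M=O(L)$ is the first index with $t_M\ge N$. The cuts with times in $(t_{\ell-1},t_\ell]$ form \emph{level} $\ell$. Put $\lambda_\ell=t_\ell-t_{\ell-1}$. Thus $\lambda_1=1/N$, and $\lambda_\ell=t_{\ell-1}$ for $\ell\ge2$.

We define nested partitions $\cP_0=\{\Omega\},\cP_1,\ldots,\cP_M$. Fix an ordering of $\X$. Consider a cell of $\cP_{\ell-1}$ that meets $\X$. Let $a$ be its first training observation, and let $a'$ be the second if there is one. For $x$ in this cell, define the \emph{profile} $y^\ell(x)\in\mathbb R^\X$ by
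\begin{equation}\label{eq:profile}
y^\ell_z(x)=
\begin{cases}
h(x,z)-h(a,z)&\text{if }z\notin\{x,a\},\\
h(x,a)-h(a',a)&\text{if }z=a\ne x\text{ and }a'\text{ exists},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
In a cell without training observations, put $y^\ell(x)=0$. Let $C_\ell(x)$ be the set of cuts of level $\ell$ that cross $y^\ell(x)$. The partition $\cP_\ell$ is obtained by splitting every cell of $\cP_{\ell-1}$ according to the value of $C_\ell(x)$. We write $u\sim_\ell v$ if $u$ and $v$ share a cell of $\cP_\ell$.

The \emph{representative set of $x$}, denoted by $\cR(x)$, consists of the centers of the cuts in $C_1(x),\ldots,C_M(x)$.

Profiles have two properties that we use repeatedly. First,
\begin{equation}\label{eq:diff}
y^\ell_z(u)-y^\ell_z(v)=\Delta_z(u,v)\qquad\text{if } v\in\X,\ u\sim_{\ell-1}v,\ z\notin\{u,v\}.
\end{equation}
For $z=a$, note that $v\ne a$ implies that $a'$ exists. Second,
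\begin{equation}\label{eq:norm}
\|y^\ell(x)\|_1\le2\max\{S(x,v):v\in\X,\ v\sim_{\ell-1}x\},
\end{equation}
where an empty maximum is $0$. Indeed, the first line of \eqref{eq:profile} contributes $S(x,a)$, and the second contributes zero or one summand of $S(x,a')$.

Suppose that $v\in\X$ and $u\sim_{\ell-1}v$. A cut in the symmetric difference $C_\ell(u)\triangle C_\ell(v)$ is \emph{proper} for this pair if its center is neither $u$ nor $v$. This distinction accounts for the two terms omitted from \eqref{eq:madd}. Let $\mathcal F_\ell$ be the $\sigma$-field generated by the first $\ell$ levels.

\begin{lemma}\label{lem:sparse}
Let $u,x\in\Omega$ and $v\in\X$.
\begin{itemize}
\item[(a)] Given $\mathcal F_{\ell-1}$, on the event $u\sim_{\ell-1}v$, the times of the proper cuts of level $\ell$ form a Poisson process of rate $S(u,v)$ on $(t_{\ell-1},t_\ell]$.
\item[(b)] $\E|C_\ell(x)|=\lambda_\ell\,\E\|y^\ell(x)\|_1\le2(1+\log n)$. In particular, $\E|\cR(x)|=O(L^2)$.
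\end{itemize}
\end{lemma}

\begin{proof}
The profiles of level $\ell$ are $\mathcal F_{\ell-1}$-measurable, and the cuts of that level are independent of $\mathcal F_{\ell-1}$. This gives the equality in (b). It also gives (a), since by \eqref{eq:diff} the offsets of proper cuts range over intervals of total length $S(u,v)$.

Applying (a) successively gives $\pr(x\sim_{\ell}v)\le e^{-t_\ell S(x,v)}$. Let $m_\ell$ be the maximum in \eqref{eq:norm}. For $\ell\ge2$, a union bound yields $\pr(\lambda_\ell m_\ell>s)\le ne^{-s}$, so $\E(\lambda_\ell m_\ell)\le1+\log n$. For $\ell=1$ we have $\lambda_1m_1\le nH/N\le1$.
\end{proof}

\subsection{Finding the Representatives Quickly}

A profile has $n$ entries, so we cannot afford to write it down. The following lemma, proved in Appendix~\ref{app:euclid}, finds the entries that matter.

\begin{lemma}\label{lem:report}
Given thresholds $g_z>0$ for $z\in\X$, a randomized data structure with the following property can be built in time $\tO(nd)$. For any fixed $u,v\in\Omega$, it returns a subset of $\{z:|\Delta_z(u,v)|\ge g_z\}$, which is the entire set with probability at least $1-N^{-5}$. The time for this is always $\tO(nd)$, and its expectation is
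\[
\tO(d)\Big(1+\sum_{z\in\X}\min\{1,|\Delta_z(u,v)|/g_z\}\Big).
\]
\end{lemma}

We build one such structure for each level $\ell$. The threshold $g_z$ is the smallest $|s|$ among the cuts of that level with center $z$, and it is exponential with rate $2\lambda_\ell$. Further cuts with center $z$ are generated when needed, in increasing order of $|s|$, and stored. Because offsets are measured from the reference points of each cell, the same thresholds serve all cells of the level.

Let $y$ be a vector independent of the cuts of level $\ell$. Suppose that each entry can be computed in time $O(d)$, and that $|y_z|=|\Delta_z(u,v)|$ for all $z\notin\{u,v\}$, for a known pair $u,v$. A cut centered at $z$ can cross $y$ only if $|y_z|\ge g_z$. We can therefore list all crossing cuts by calling Lemma~\ref{lem:report} and inspecting the reported centers, together with $u$ and $v$.

If $\xi$ is standard exponential and $b\ge0$, then
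\[
\E\min(1,b/\xi)\le\pr(\xi<1/n)+b\int_{1/n}^\infty\frac{e^{-s}}s\,ds\le\frac1n+b(1+\log n).
\]
Apply this with $b=2\lambda_\ell|y_z|$ and sum over $z$. Also, the expected number of cuts of the level with $|s|\le|y_z|$, over all $z$, is $2\lambda_\ell\|y\|_1$. The expected time to list the cuts of level $\ell$ that cross $y$ is therefore
\begin{equation}\label{eq:cost}
\tO(d)\,(1+\lambda_\ell\|y\|_1).
\end{equation}

\subsection{Estimation of MADD from the Representatives}

Two points may be separated by improper cuts alone. To handle this case, let $\Pi'$ be an independent copy of $\Pi$, with its own structures from Lemma~\ref{lem:report}. Define
\[
W(u,v)=\inf\{t:(z,s,t)\in\Pi',\ z\notin\{u,v\},\ 0\le s<|\Delta_z(u,v)|\}.
\]
This variable is symmetric in $u$ and $v$. It is exponential with rate $S(u,v)$, where rate $0$ means the value $\infty$.

The \emph{elementary code} of $x$ consists of:
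\begin{enumerate}
\item the index of $x$, if $x\in\X$;
\item the lists $C_1(x),\ldots,C_M(x)$, sorted by time, with centers given by their indices;
\item the numbers $W(x,z)$ for $z\in\cR(x)$, with values above $t_M$ recorded as $\infty$.
\end{enumerate}
For $u\in\Omega$ and $v\in\X$, let $\ell$ be the first level with $C_\ell(u)\ne C_\ell(v)$, or $\ell=M$ if there is none. Put
\begin{equation}\label{eq:T}
T(u,v)=
\begin{cases}
\text{the earliest time of a proper cut of level }\ell,&\text{if there is such a cut},\\
t_\ell+W(u,v),&\text{otherwise}.
\end{cases}
\end{equation}

\begin{proposition}\label{prop:exact}
Let $u\in\Omega$ and $v\in\X$.
\begin{itemize}
\item[(a)] $T(u,v)$ has exactly the exponential distribution with rate $S(u,v)$.
\item[(b)] An elementary code has expected length $O(L^2)$. The training observations are coded in expected total time $\tO(nd)$, and then any other point in expected time $\tO(d)$. The codes of all points of $\X\cup\{u\}$ are computed correctly with probability at least $1-N^{-4}$.
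\item[(c)] From the two correct codes, in time linear in their lengths, one obtains a value equal to $T(u,v)$, except that $\infty$ may be returned when $T(u,v)>t_M$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We show by backward induction on $\ell$ that, given $\mathcal F_\ell$ and on the event $u\sim_\ell v$, the variable $T-t_\ell$ is exponential with rate $S=S(u,v)$. For $\ell=M$ it equals $W(u,v)$, which is independent of $\Pi$.

For the induction step, condition on $\mathcal F_{\ell-1}$ and suppose that $u\sim_{\ell-1}v$. Lemma~\ref{lem:sparse}(a) shows that $T>t$ with probability $e^{-S(t-t_{\ell-1})}$ for $t_{\ell-1}\le t\le t_\ell$. The event $T>t_\ell$ is almost surely the event that level $\ell$ has no proper cut. On this event, either $u\sim_\ell v$ and the induction hypothesis applies, or $T-t_\ell=W(u,v)$. In both cases $T-t_\ell$ is exponential with rate $S$ given $\mathcal F_\ell$. This completes the step, and $\ell=0$ gives (a).

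(b) The length bound follows from Lemma~\ref{lem:sparse}(b). We process the training observations one level at a time. We store only the cells that meet $\X$, with their points $a,a'$ and a search tree of their children keyed by the lists $C_\ell$. A test observation descends through these cells. Its remaining lists are empty once it leaves them.

First consider a run in which every call to Lemma~\ref{lem:report} is answered correctly. Apply \eqref{eq:cost} to the pair $(x,a)$, conditionally on $\mathcal F_{\ell-1}$. By Lemma~\ref{lem:sparse}(b), each $C_\ell(x)$ is found in expected time $\tO(d)$.

To find $W(x,z)$, examine the levels of $\Pi'$ in order, until a qualifying cut appears or level $M$ is finished. Write $S=S(x,z)$. Level $\ell$ is reached with probability $e^{-t_{\ell-1}S}$, independently of its own cuts. By \eqref{eq:cost}, the expected time is
\[
\tO(d)\sum_{\ell=1}^Me^{-t_{\ell-1}S}(1+\lambda_\ell S)=\tO(d).
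\]
The set $\cR(x)$ is independent of $\Pi'$ and has expected size $O(L^2)$. So the whole code of $x$ takes expected time $\tO(d)$.

A correct run on $\X\cup\{u\}$ makes at most $(n+1)^2M\le N$ calls, whose arguments are determined by $\Pi$ and $\Pi'$. Given these processes, all the calls succeed with probability at least $1-N^{-4}$. Any run, correct or not, takes time at most $\tO(n^2)(nd+\nu)$, where $\nu$ counts the cuts with $|s|\le H$ and $t\le t_M$. Since $\E\nu=O(nHN)$, incorrect runs add only $O(1)$ to the expected times and lengths.

(c) If all the lists agree, then $T=t_M+W(u,v)$, and we return $\infty$. Otherwise we compare the first pair of lists that differ. If there is a proper cut, we return the earliest time of one. If not, the symmetric difference contains a cut centered at one of the two points, say $v$. Since $y^\ell_v(v)=0$, this cut belongs to $C_\ell(u)$. Hence $v\in\cR(u)$, and the code of $u$ records $W(u,v)$. We return $t_\ell$ plus the recorded value.
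\end{proof}

We now run $m=\lceil12\eps^{-2}\log(4n^2/\eta)\rceil$ independent copies of the construction. The \emph{code} of a point is the list of its $m$ elementary codes. From the decoded values $\widehat T_1,\ldots,\widehat T_m$ of a pair, we form
\[
\widehat S(u,v)=\frac{m}{\widehat T_1+\cdots+\widehat T_m},\qquad
\widehat\rho(u,v)=\frac{\widehat S(u,v)}{|\X\setminus\{u,v\}|}.
\]

\begin{theorem}\label{thm:codes}
Let $\X\subset\Omega$ be any training sample. Its codes are computed in expected total time $\tO(nd\,\eps^{-2})$, after which any test observation $Z\in\Omega$ is coded in expected time $\tO(d\,\eps^{-2})$. A code consists of $O(\eps^{-2}L^3)$ numbers in expectation, and $\widehat\rho$ is evaluated in time linear in the lengths of the two codes. For each fixed $Z$, with probability at least $1-\eta$,
\[
|\widehat\rho(u,v)-\rho(u,v)|\le\eps\,\rho(u,v)\qquad\text{for all }u\in\X\cup\{Z\},\ v\in\X.
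\]
\end{theorem}

\begin{proof}
The times and lengths follow from Proposition~\ref{prop:exact}. There are at most $n^2$ unordered pairs to consider. By \eqref{eq:range}, a given $\widehat T_i$ differs from $T_i$ with probability at most $N^{-4}+e^{-N/(2H)}\le1/N$. So all decoded values are correct except with probability $mn^2/N\le\eta/2$.

If $S=0$, every $T_i$ is infinite and the estimate is $0$. Otherwise $Y=S\sum_iT_i/m$ is the mean of $m$ independent standard exponential variables. The Chernoff bound gives
\[
\pr(|Y-1|>\eps/2)\le2e^{-m\eps^2/12}\le\eta/(2n^2).
\]
Finally, $|Y-1|\le\eps/2$ implies $|1/Y-1|\le\eps$.
\end{proof}

Scanning the codes thus estimates MADD from a test observation to all training observations in expected time $\tO((n+d)\eps^{-2})$. The entire MADD matrix, which is the input to the clustering and testing methods of \citep{SG,SBG}, is estimated in expected time $\tO((nd+n^2)\eps^{-2})$. Its direct computation takes order $n^2d+n^3$.

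\section{Searching Massive Datasets}\label{sec:massive}

For very large $n$, even a scan of the codes is expensive. Call $v\in\X$ a \emph{$c$-approximate nearest neighbor} of $u$ if $\rho(u,v)\le c\min_{w\in\X}\rho(u,w)$, and similarly for the Hamming distance. In this section $c\ge1$ and $\eps\in(0,1)$ are fixed, and hidden constants may depend on them. Our use of short random bit strings at each scale follows \citep{KOR}.

\begin{theorem}\label{thm:search}
\begin{itemize}
\item[(a)] Suppose that $c$-approximate Hamming nearest neighbors among $n$ points of $\{0,1\}^p$ can be found with preprocessing time $P(n,p)$, query time $Q(n,p)$ and success probability $2/3$ for each query. Then, for some $p=O(\log(n/\eta))$, any $\X\subset\Omega$ can be preprocessed in expected time $\tO(nd+P(n,p))$ so that the following holds. For each fixed $u\in\Omega$, a $c(1+\eps)$-approximate MADD nearest neighbor is found with probability at least $1-\eta$, in expected time $\tO(d+Q(n,p))$.
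\item[(b)] Conversely, to any set $A\subset\{0,1\}^p$ of $n$ points one can add $O(np)$ explicit points, with nonnegative integer coordinates of size $O(n+p^2)$, so that the following holds. For every $u\in\{0,1\}^p$, each $c$-approximate MADD nearest neighbor in the enlarged sample lies in $A$ and is a $c(1+\eps)$-approximate Hamming nearest neighbor of $u$ in $A$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\theta=\eps/10$ and $p=\lceil8c^2\theta^{-4}\log(8n/\eta)\rceil$, and increase $N$ to $(cndU/(\theta\eta))^{10}$. Run $p$ independent copies of the partitions, and give each cell of each partition an independent fair bit. At level $\ell$, a point $x$ receives the string $B_\ell(x)\in\{0,1\}^p$ formed by the bits of its cells. Bits of cells without training observations are drawn when needed. For each level, build $O(\log(2/\eta))$ independent Hamming search structures on the strings of the training observations.

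If $u\in\X$, return $u$. Otherwise form a list of candidates. It consists of all answers to the queries $B_1(u),\ldots,B_M(u)$, and all representatives of $u$ in the $p$ copies. Its expected size is $\tO(1)$. Return the candidate with the smallest estimated MADD, using an independent instance of Theorem~\ref{thm:codes} with parameters $\theta$ and $\eta/4$. The time bounds follow from Proposition~\ref{prop:exact} and Theorem~\ref{thm:codes}.

For $v\in\X$, let $D_\ell(v)$ be the fraction of positions in which $B_\ell(u)$ and $B_\ell(v)$ differ. Let $D^*_\ell(v)$ be the fraction of positions $i$ in which they differ and also $T_i(u,v)\le t_\ell$. The last inequality implies that $u$ and $v$ lie in different cells at level $\ell$. By Proposition~\ref{prop:exact}(a), therefore,
\[
pD^*_\ell(v)\sim\mathrm{Binomial}\big(p,\ \pi(t_\ell S(u,v))\big),\qquad \pi(x)=(1-e^{-x})/2.
\]
Always $D_\ell(v)\ge D_\ell^*(v)$. Equality holds if $v$ is not a representative of $u$ in any copy, because the pair can then be separated only by proper cuts.

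Let $v^*$ be an exact nearest neighbor of $u$, and put $s^*=\max\{S(u,v^*),N^{-1/2}\}$. Since $t_1s^*\le\theta/c$ and $t_Ms^*>1$, there is a level $\ell$ with
\[
x:=t_\ell s^*\in\big(\theta/(2c),\ \theta/c\big].
\]
Each of the following four events has probability at least $1-\eta/4$:
\begin{enumerate}
\item all $p$ copies are computed correctly;
\item $|D^*_\ell(v)-\pi(t_\ell S(u,v))|\le\theta x/2$ for all $v\in\X$, by Hoeffding's inequality;
\item some Hamming search at level $\ell$ succeeds, returning a point $w$;
\item the final estimates all have relative error at most $\theta$.
\end{enumerate}
Assume that all four occur. If $v^*$ is a representative of $u$, it is a candidate. Otherwise,
\[
\pi(t_\ell S(u,w))\le D_\ell(w)+\frac{\theta x}2\le cD^*_\ell(v^*)+\frac{\theta x}2\le\frac{(1+2\theta)cx}{2}.
\]
Use $-\log(1-y)\le y/(1-y)$ with $y=(1+2\theta)cx\le2\theta$. This gives
\begin{equation}\label{eq:candidate}
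S(u,w)\le c\,\frac{1+2\theta}{1-2\theta}\,s^*.
\end{equation}
If $S(u,v^*)>0$, then $s^*=S(u,v^*)$ by \eqref{eq:range}. If $S(u,v^*)=0$, the right side of \eqref{eq:candidate} is less than $1/(2H)$, so $S(u,w)=0$. Since $\rho(u,\cdot)=S(u,\cdot)/(n-1)$ on $\X$, the returned point has approximation factor at most
\[
c\,\frac{1+2\theta}{1-2\theta}\cdot\frac{1+\theta}{1-\theta}\le c(1+\eps).
\]

(b) Now let $\theta=\eps/4$, $R=\lceil n/\theta\rceil$ and $G=R+\lceil7cp^2/\theta\rceil$. Add the points $z_{ik}=(G+k)e_i$ for $1\le i\le p$ and $1\le k\le R$, where $e_i$ is the $i$th coordinate vector. On $[0,1]^p$, the gradient of $x\mapsto\|x-z_{ik}\|$ is within $2\sqrt p/G\le\theta/p$ of $-e_i$. Hence, for $u,v\in\{0,1\}^p$,
\[
\big|\,|\Delta_{z_{ik}}(u,v)|-|u_i-v_i|\,\big|\le(\theta/p)\|u-v\|_1.
\]
The points of $A$ contribute at most $n\|u-v\|_1\le\theta R\|u-v\|_1$ to $S(u,v)$. So
\[
(1-\theta)R\|u-v\|_1\le S(u,v)\le(1+2\theta)R\|u-v\|_1.
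\]
The other added points on the $i$th axis give $S(u,z_{ik})\ge(R-1)(G-R)>3cRp$. Thus no added point is a $c$-approximate nearest neighbor of $u$. The claim follows from $(1+2\theta)/(1-\theta)\le1+\eps$.
\end{proof}

We combine Theorem~\ref{thm:search} with two published results on the Hamming distance.

Andoni and Razenshteyn \citep{AR} solve the $c$-approximate near neighbor problem at a given radius with $Q=p\,n^{1/(2c-1)+o(1)}$ and $P=p\,n^{1+1/(2c-1)+o(1)}$, for fixed $c>1$. Trying all radii $0,\ldots,p$ gives an approximate nearest neighbor.

Rubinstein \citep[Theorem 4.1]{Rub} proves the following under the strong exponential time hypothesis (SETH). For every $\beta>0$ there is $\eps>0$ such that finding a $(1+\eps)$-approximate closest pair between two sets of $n$ points of $\{0,1\}^{O(\log n)}$ takes time $\Omega(n^{2-\beta})$.

\begin{corollary}\label{cor:search}
Fix $c>1$ and $\zeta>1/(2c-1)$. After expected preprocessing time $\tO(nd+n^{1+\zeta})$, a $c$-approximate MADD nearest neighbor of any fixed $u\in\Omega$ is found with probability at least $1-\eta$, in expected time $\tO(d+n^\zeta)$.

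If SETH holds for randomized algorithms, then for every $\beta>0$ there is $c>1$ such that $c$-approximate MADD nearest neighbors of $n$ test observations cannot be found in total time $O(n^{2-\beta})$, preprocessing included. This holds already for $d=O(\log n)$ and $U=O(n)$.
\end{corollary}

\begin{proof}
For the first assertion, apply part (a) with a factor slightly smaller than $c$. For the second, apply part (b) to one of Rubinstein's two sets and use the other as test observations. The closest of the $n$ resulting pairs is an approximate closest pair. The logarithmic increase in sample size is absorbed by using his theorem with $\beta/2$.
\end{proof}

Under SETH, then, the exponent $\zeta$ in such a result must tend to $1$ as $c$ tends to $1$.

\section{Extension to Generalized MADD}\label{sec:gmadd}

Generalized MADD \citep{SG,RSDG} replaces the Euclidean distance in \eqref{eq:madd} by
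\[
h(x,z)=\phi\Big(d^{-1}\sum_{i=1}^d\gamma(|x_i-z_i|^2)\Big).
\]
We keep the notation $\Delta_z$, $S$ and $\rho$ for this $h$, and assume the following.
\begin{itemize}
\item[(G1)] $\gamma$ is continuous on $[0,\infty)$ and not identically zero, $\gamma(0)=0$, and $\gamma'$ is completely monotone on $(0,\infty)$.
\item[(G2)] $\phi$ is concave on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\phi(0)=0$. For a fixed $\alpha\in(0,1]$, we have $t\phi'(t)\ge\alpha\phi(t)>0$ for all $t>0$.
\item[(G3)] The functions $\phi$, $\gamma$ and the derivatives of $\gamma$ can be evaluated at unit cost.
\end{itemize}
These conditions cover $\phi(t)=t$ with $\gamma(t)=1-e^{-t}$, $\log(1+t)$ or $\sqrt t/2$, which are the choices in \citep{RSDG,GSS}. They also cover the $\ell_p$ distances for $1\le p\le2$. They are preserved by rescaling the arguments and values of $\phi$ and $\gamma$, so the mesh of the grid is immaterial.

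A positive value of $S$ can now be exponentially small in $U$, so we allow a small additive error. Let $h_0$ be the smallest positive value of $h$ on $\Omega\times\Omega$.

\begin{theorem}\label{thm:gmadd}
Assume (G1)--(G3), and let $\tau\in(0,1)$. The bounds on time, length and probability in Theorem~\ref{thm:codes}, Theorem~\ref{thm:search}(a) and the first assertion of Corollary~\ref{cor:search} hold for generalized MADD, with $L$ replaced by $L+\log(1/\tau)$ and with constants depending on $\alpha$. The estimates satisfy
\[
|\widehat\rho-\rho|\le\eps\rho+\tau h_0,
\]
and the nearest neighbor guarantees hold up to the additive term $\tau h_0$.
\end{theorem}

By rescaling, we may assume that
\begin{equation}\label{eq:normalize}
h=\phi\circ\kappa,\qquad \kappa(x,z)=\sum_{i=1}^d\gamma(|x_i-z_i|^2),\qquad \gamma(1)=\phi(1)=1.
\end{equation}
Then $h_0=1$. By concavity, $\kappa$ and $h$ lie in $[1,H]$ for distinct grid points, where now $H=dU^2$. The inequality $nH\le N^{1/5}$ still holds. The next lemma is proved in Appendix~\ref{app:gmadd}.

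\begin{lemma}\label{lem:greport}
Under (G1)--(G3) and \eqref{eq:normalize}, Lemma~\ref{lem:report} holds with $\tO(d)\,|\{z:g_z<N^{-3}\}|$ added to the expected query time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gmadd}]
Multiply $N$ by $\tau^{-10}$. At each level, the expected number of thresholds below $N^{-3}$ is at most $2n\lambda_\ell N^{-3}\le1$. Hence \eqref{eq:cost} remains valid. The proofs of Lemma~\ref{lem:sparse} and Proposition~\ref{prop:exact} otherwise use only that $0\le h\le H$ and that $h$ is evaluated in time $O(d)$. They therefore apply unchanged.

For a pair with $S\ge N^{-1/2}$, we have $\pr(T>t_M)\le e^{-\sqrt N}$, and the proof of Theorem~\ref{thm:codes} applies. For a pair with $S<N^{-1/2}$, correct codes give $\widehat T_i\ge T_i$. On the same good event as before, $0\le\widehat S\le(1+\eps)S$, so $|\widehat S-S|\le S\le\tau$. In both cases $|\widehat S-S|\le\eps S+\tau$.

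For nearest neighbors, the derivation of \eqref{eq:candidate} did not use the lower bound in \eqref{eq:range}. Select among the candidates using estimates of $S$ with relative error $\theta$ and additive error $\tau/6$. The selected point $w'$ then satisfies
\[
S(u,w')\le c(1+\eps)\max\{S(u,v^*),N^{-1/2}\}+\tau/2\le c(1+\eps)S(u,v^*)+\tau.\qedhere
\]
\end{proof}

\section{Statistical Behavior of the Proposed Classifier}\label{sec:risk}

We return to Euclidean MADD and let the data be random. They are recorded on a finite grid of any mesh, and the training observations are distinct. Let $\delta$ be the NN-MADD classifier. Let $\widehat\delta$ assign the label of the $c$-approximate nearest neighbor from Corollary~\ref{cor:search}. Write $R_n$ for the misclassification probability, averaged over the data and the algorithm. For a test observation $Z$, put $j^*=\delta(Z)$. The margin used in \citep{GSS} is
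\[
\widetilde\gamma_n(Z)=d^{-1/2}\Big\{\min_{j\ne j^*}\rho(Z,\X_j)-\rho(Z,\X_{j^*})\Big\}.
\]

\begin{proposition}\label{prop:risk}
For every such distribution of the data,
\[
|R_n(\widehat\delta)-R_n(\delta)|\le\pr\{\widehat\delta(Z)\ne\delta(Z)\}
\le\eta+\pr\Big\{\min_{j\ne j^*}\rho(Z,\X_j)\le c\,\rho(Z,\X_{j^*})\Big\}.
\]
Suppose further that $\|Z-v\|\le C\sqrt d$ for all $v\in\X$, and that $\widetilde\gamma_n(Z)\to\gamma_0>0$ in probability as $n\to\infty$, with $d=d_n$ arbitrary. Then the right side tends to $0$ for $\eta=1/n$ and any fixed $c\in(1,1+\gamma_0/C)$.
\end{proposition}

\begin{proof}
Outside the event in the last probability, every $c$-approximate nearest neighbor belongs to $\X_{j^*}$. Given the data, the search fails with probability at most $\eta$. This proves the inequalities. Under the further assumptions, the triangle inequality gives $\rho(Z,\X_{j^*})\le C\sqrt d$. The event then implies $\widetilde\gamma_n(Z)\le(c-1)C<\gamma_0$, whose probability tends to $0$.
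\end{proof}

The margin condition is that of \citep[Proposition 1]{GSS}, and the distance bound is the one assumed in Appendix B of that paper. Their additional assumption of a uniformly vanishing approximation error is not needed for $\widehat\delta$. Since $c>1$ is fixed, the agreement is achieved in expected time $\tO(d+n^\zeta)$ per test observation, with $\zeta<1$.

\section{Concluding Remarks}\label{sec:end}

Every MADD value depends on the whole sample, and in the worst case no small common subset can replace the sample. Nevertheless, for a fixed relative error, polylogarithmically many representatives per observation are enough, and they can all be found in near-linear time. In the sense of Theorem~\ref{thm:search}, approximate nearest neighbor search is as hard for MADD as for the Hamming distance, and no harder. Any better exponent for the Hamming problem will carry over to MADD.

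These results are theoretical. We have not optimized the logarithmic factors, analyzed floating-point error or run experiments, and we make no claim about the sample size at which the method becomes faster than that of \citep{GSS}. When the two closest classes are within a factor $c$ of each other, the proposed classifier may differ from NN-MADD.

\appendix
\section{Proofs of the Reporting Lemmas}

In both proofs we assume $u\ne v$, since otherwise there is nothing to report. We write $\Delta_z=\Delta_z(u,v)$ and $x_z=|\Delta_z|/g_z$. The task is to find all $z$ with $x_z\ge1$.

\subsection{Proof of Lemma~\ref{lem:report}}\label{app:euclid}

Put
\[
r_z=\|u-z\|+\|v-z\|,\qquad q_z=r_z\Delta_z=\|u\|^2-\|v\|^2-2\langle u-v,z\rangle.
\]
Then $1\le r_z\le2H$. The quantity $q_z$ is affine in $z$, so weighted sums of it can be prepared in advance. A random projection will control the factor $r_z$.

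\paragraph{The structure.}
Draw a standard Gaussian vector $w\in\mathbb R^d$, sort $\X$ by $\langle w,z\rangle$, and build a balanced binary tree on the sorted list. Identify a node with its set of leaves. Draw independent fair signs $\xi_{bz}$ for $z\in\X$ and $1\le b\le B=\lceil7\log_2N\rceil$. At each node $A$, store the $B$ vectors $\sum_{z\in A}\xi_{bz}g_z^{-1}(1,z)\in\mathbb R^{d+1}$. All this takes time $\tO(nd)$. Given $u$ and $v$, we can now compute
\[
F(A)=\max_{b\le B}\Big|\sum_{z\in A}\xi_{bz}\,q_z/g_z\Big|
\]
in time $O(Bd)$.

\paragraph{The query.}
Let $K=8\sqrt L$. For each $r\in\{1,2,4,\ldots\}$ with $r\le2H$, consider
\[
I_r=\{z\in\X:|\langle w,z-u\rangle|\le Kr,\ |\langle w,z-v\rangle|\le Kr\}.
\]
This is an interval of the sorted list, and hence a disjoint union of $O(\log n)$ nodes. Visit these nodes. A visited node $A$ is \emph{opened} if $F(A)\ge r$, and its children are then visited. At an opened leaf $z$, compute $\Delta_z$ and report $z$ if $x_z\ge1$. No point is reported wrongly, and the time is always $\tO(nd)$.

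\paragraph{Correctness.}
Suppose that $x_z\ge1$, and choose $r$ with $r\le r_z<2r$. The Gaussian tail bound gives
\[
\pr(z\notin I_r)\le4e^{-K^2/8}=4N^{-8}.
\]
Also $|q_z|/g_z\ge r$. Fix a node $A$ containing $z$ and an index $b$, and condition on all signs except $\xi_{bz}$. At least one of the two values of $\xi_{bz}$ makes the absolute value of the $b$th sum at least $|q_z|/g_z$. The $B$ sums are independent given $w$, so
\[
\pr\{F(A)<r\}\le2^{-B}\le N^{-7}.
\]
If $z\in I_r$ and $F(A)\ge r$ for all nodes containing $z$, then $z$ is reported. By a union bound, the probability of missing any point is at most $n(4N^{-8}+nN^{-7})\le N^{-5}$.

\paragraph{Expected time.}
An opened node satisfies $\sum_{z\in A}x_zr_z/r\ge1$, and therefore
\[
\sum_{z\in A}\min(1,x_zr_z/r)\ge1.
\]
It is contained in $I_r$, and each point lies in $O(\log n)$ nodes. The number of nodes opened at scale $r$ is thus at most
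\[
O(\log n)\sum_{z\in I_r}\min(1,x_zr_z/r).
\]
One of $\|u-z\|$ and $\|v-z\|$ is at least $r_z/2$. Bounding the Gaussian density gives $\pr(z\in I_r)\le\min(1,2Kr/r_z)$. The two dependences on $r_z$ cancel:
\[
\min(1,2Kr/r_z)\,\min(1,x_zr_z/r)\le\min(1,2Kx_z)\le2K\min(1,x_z).
\]
Every visited node is one of the $O(\log n)$ initial nodes or a child of an opened node. Summing over the $O(L)$ scales proves the bound. \qed

\subsection{Proof of Lemma~\ref{lem:greport}}\label{app:gmadd}

The points with $g_z<N^{-3}$ are checked directly, so assume that $g_z\ge N^{-3}$ for all $z$. We need substitutes for the affine formula and for the projection in the previous proof.

\paragraph{Step 1: fast sums.}
We construct $\widetilde\kappa$ with $|\widetilde\kappa-\kappa|\le N^{-5}$ on $\Omega\times\Omega$ and the following property. For any $A\subset\X$ and real weights $\omega_z$, after preprocessing time $\tO(|A|d)$, the sum $\sum_{z\in A}\omega_z\widetilde\kappa(u,z)$ can be computed exactly in time $\tO(d)$ for every $u\in\Omega$. This is a one-dimensional form of the multipole idea \citep{GR}.

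By (G1) and the representation theorem for Bernstein functions \citep[Theorem 3.2]{SSV},
\[
\gamma(t)=b_0t+\int_{(0,\infty)}(1-e^{-ts})\,\mu(ds)
\]
for some $b_0\ge0$ and a measure $\mu$ with $\int\min(1,s)\,\mu(ds)<\infty$. This formula extends $\gamma$ analytically to $\operatorname{Re}t>0$. There,
\[
|1-e^{-ts}|\le\min(2,|t|s)\le4(1-e^{-|t|s}),
\]
so $|\gamma(t)|\le4\gamma(|t|)$.

Let $1\le2^k\le U$. The closed disc with center $3\cdot2^{k-1}$ and radius $2^k$ lies in the sector $|\arg s|<\pi/4$. On it, $s\mapsto\gamma(s^2)$ is analytic and bounded by $25U^2$, because $\gamma(t)\le t$ for $t\ge1$. By Cauchy's estimates, its Taylor polynomial of degree $j$ at the center has error at most $25U^22^{-j}$ on $[2^k,2^{k+1})$. Choose $j=O(L)$ so that this error is at most $N^{-5}/d$. Define $\widetilde\kappa$ by replacing each term $\gamma(|u_i-z_i|^2)$ by the appropriate polynomial in $|u_i-z_i|$, and by $0$ if $u_i=z_i$.

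For each coordinate $i$, sort $A$ by $z_i$ and store the prefix sums of $\omega_z,\omega_zz_i,\ldots,\omega_zz_i^j$. Given $u_i$, the sorted list splits into $O(L)$ intervals, on each of which the approximating term is a polynomial in $z_i$ of degree at most $j$. Binary search and the prefix sums give the required sum.

\paragraph{Step 2: a Euclidean embedding.}
Let $k_0=\lceil\log_2U\rceil$. Let $\psi(u)$ have the coordinates
\[
\sqrt{\gamma(4^k)}\cos(u_i/2^k),\qquad\sqrt{\gamma(4^k)}\sin(u_i/2^k)\qquad(1\le i\le d,\ 0\le k\le k_0).
\]
With $s=|u_i-z_i|$, the pair $(i,k)$ contributes $4\gamma(4^k)\sin^2(s/2^{k+1})$ to $\|\psi(u)-\psi(z)\|^2$. By monotonicity and concavity of $\gamma$, this is at most $\gamma(4^k)\min(4,s^2/4^k)\le4\gamma(s^2)$. If $s\ge1$, the index $k$ with $2^{k-1}<s\le2^k$ contributes at least $4\sin^2(1/4)\gamma(s^2)\ge\gamma(s^2)/5$. Since $4(k_0+1)\le L$, we obtain
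\begin{equation}\label{eq:embed}
\kappa(u,z)/5\le\|\psi(u)-\psi(z)\|^2\le L\,\kappa(u,z).
\end{equation}

\paragraph{Step 3: the search.}
Put
\[
q_z=\kappa(u,z)-\kappa(v,z),\qquad r_z=\max\{\kappa(u,z),\kappa(v,z)\}\in[1,H],\qquad f(t)=\phi(t)/t,
\]
and define $\widetilde q_z$ in the same way from $\widetilde\kappa$. For $0\le s\le t$ with $t>0$, concavity gives $\phi'(t)(t-s)\le\phi(t)-\phi(s)\le f(t)(t-s)$. With (G2), this yields
\begin{equation}\label{eq:compare}
\alpha f(r_z)|q_z|\le|\Delta_z|\le f(r_z)|q_z|.
\end{equation}
The function $f$ is nonincreasing, $f(1)=1$, and $tf(t)$ is increasing. Hence $f(r)/f(r_z)\le\max(1,r_z/r)$.

Map each point to the plane by $\Psi(z)=(\langle w_1,\psi(z)\rangle,\langle w_2,\psi(z)\rangle)$, where $w_1$ and $w_2$ are independent standard Gaussian vectors. Build a two-dimensional range tree on these images \citep[Chapter 5]{BCKO}. Its secondary trees are balanced binary trees, and each point lies in $O(\log^2n)$ of their nodes. The points in any axis-parallel rectangle form a disjoint union of $O(\log^2n)$ such nodes, which can be found in time $O(\log^2n)$. Apply Step 1 at each of these nodes with the weights $\xi_{bz}/g_z$ for $b\le B$, where the signs and $B$ are as before. The total preprocessing time is $\tO(nd)$.

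Let $K=6L$. For each $r\in\{1,2,4,\ldots\}$ with $r\le H$, let $I_r$ consist of the points $z$ for which $\Psi(z)$ is within $K\sqrt r$ of both $\Psi(u)$ and $\Psi(v)$ in the maximum norm. Search the nodes that make up $I_r$ as before, now opening a node $A$ if
\[
2f(r)\max_{b\le B}\Big|\sum_{z\in A}\xi_{bz}\,\widetilde q_z/g_z\Big|\ge1.
\]
Opened leaves are checked with the exact $h$. Again no point is reported wrongly, and the time is always $\tO(nd)$.

Suppose that $x_z\ge1$ and $r\le r_z<2r$. By \eqref{eq:embed}, $\pr(z\notin I_r)\le8e^{-K^2/(4L)}=8N^{-9}$. By \eqref{eq:compare},
\[
f(r)|\widetilde q_z|/g_z\ge1-2N^{-2}\ge1/2.
\]
The argument with random signs and the union bound from Appendix~\ref{app:euclid} show that all required points are reported with probability at least $1-N^{-5}$.

Finally, each opened node satisfies $\sum_{z\in A}\min\{1,2f(r)|\widetilde q_z|/g_z\}\ge1$. By \eqref{eq:compare},
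\[
2f(r)|\widetilde q_z|/g_z\le4N^{-2}+(2/\alpha)\,x_z\max(1,r_z/r).
\]
The lower bound in \eqref{eq:embed} and the independence of $w_1$ and $w_2$ give $\pr(z\in I_r)\le\min(1,4K^2r/r_z)$. The expected number of nodes opened at scale $r$ is therefore at most
\[
O(\log^2n)\Big(4nN^{-2}+\frac{8K^2}{\alpha}\sum_{z}\min(1,x_z)\Big).
\]
Each visited node costs $\tO(d)$, and there are $O(L)$ scales. \qed

\begin{thebibliography}{99}\small

\bibitem{AMS} Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.} 58, 137--147.

\bibitem{AKO} Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. \emph{Proc. FOCS}.

\bibitem{AR} Andoni, A. and Razenshteyn, I. (2015). Optimal data-dependent hashing for approximate near neighbors. \emph{Proc. STOC}.

\bibitem{BCIS} Backurs, A., Charikar, M., Indyk, P. and Siminelakis, P. (2018). Efficient density evaluation for smooth kernels. \emph{Proc. FOCS}.

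\bibitem{Balog} Balog, M., Lakshminarayanan, B., Ghahramani, Z., Roy, D. M. and Teh, Y. W. (2016). The Mondrian kernel. \emph{Proc. UAI}. arXiv:1606.05241.

\bibitem{BCKO} de Berg, M., Cheong, O., van Kreveld, M. and Overmars, M. (2008). \emph{Computational Geometry: Algorithms and Applications}, 3rd ed. Springer.

\bibitem{CKW} Charikar, M., Kapralov, M. and Waingarten, E. (2024). A quasi-Monte Carlo data structure for smooth kernel evaluations. \emph{Proc. SODA}. arXiv:2401.02562.

\bibitem{CM} Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms} 55, 58--75.

\bibitem{GSS} Ghosh, A., Saha, A. and Sarkar, S. (2026). A scalable version of MADD for big-data classification. arXiv:2607.08334.

\bibitem{GW} Gorodissky, B. and Wagner, T. (2026). Locality sensitive hashing for $p$-exponential kernels with applications to density estimation. arXiv:2610.05174.

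\bibitem{GR} Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 325--348.

\bibitem{HMN} Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67, 427--444.

\bibitem{Indyk} Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 307--323.

\bibitem{IS} Indyk, P. and Silwal, S. (2022). Faster linear algebra for distance matrices. \emph{Proc. NeurIPS}. arXiv:2210.15114.

\bibitem{KOR} Kushilevitz, E., Ostrovsky, R. and Rabani, Y. (2000). Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.} 30, 457--474.

\bibitem{PMG} Pal, A. K., Mondal, P. K. and Ghosh, A. K. (2016). High dimensional nearest neighbor classification based on mean absolute differences of inter-point distances. \emph{Pattern Recognit. Lett.} 74, 1--8.

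\bibitem{PT} Phillips, J. M. and Tang, P. (2020). Sketched MinDist. \emph{Proc. SoCG}. arXiv:1907.02171.

\bibitem{RT} Roy, D. M. and Teh, Y. W. (2008). The Mondrian process. \emph{Proc. NIPS}.

\bibitem{RSDG} Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. \emph{J. Mach. Learn. Res.} 23. arXiv:1902.03295.

\bibitem{Rub} Rubinstein, A. (2018). Hardness of approximate nearest neighbor search. \emph{Proc. STOC}. arXiv:1803.00904.

\bibitem{SBG} Sarkar, S., Biswas, R. and Ghosh, A. K. (2020). On some graph-based two-sample tests for high dimension, low sample size data. \emph{Mach. Learn.} 109, 279--306.

\bibitem{SG} Sarkar, S. and Ghosh, A. K. (2020). On perfect clustering of high dimension, low sample size data. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 42. arXiv:1612.09121.

\bibitem{SSV} Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.

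\end{thebibliography}
\end{document}
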